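# One sliding mode observer for all patterns of faulty sensors and violated input bounds in strongly observable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact unknown input observers combine the sensors in a fixed way and require a bound on every unknown input. If some sensors are faulty or some bounds are violated, part of the state can often still be reconstructed, but a different observer is designed for each such pattern. This article shows that one observer can serve all patterns simultaneously. For every strongly observable linear time-invariant plant with $n$ states, $m$ unknown inputs and $p$ sensors, an observer of order at most $2(p-m+1)n+1$ is constructed. For each of the $2^{m+p}$ patterns, it reconstructs in finite time every linear functional of the state that an observer designed for this pattern alone could reconstruct. For $2\le m\le p\le n$, there are plants for which any such observer with locally Lipschitz outputs needs $(p-m+1)(n-p)$ states. A second observer, of order below $2pn(n+1)$, has constant gains, and its convergence time and its accuracy under small noise are bounded independently of the faults. The key is a vector power function that acts like a scalar power on each of finitely many prescribed functionals. The saving concerns the number of states: this static function may have exponentially many pieces.

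## 1. Introduction

Observers for plants with unknown inputs are used above all in fault diagnosis, where some of the design assumptions are expected to fail. It is therefore of interest to know which estimates survive such a failure.

Sliding mode observers based on the robust exact differentiator (RED) of Levant (1998, 2003) recover the state of a strongly observable plant in finite time without the observer matching condition. Step-by-step designs (Floquet & Barbot, 2007) and cascades with a linear observer (Fridman, Levant & Davila, 2007) are well established. Niederwieser, Tranninger, Seeber and Reichhartinger (2021) achieve global convergence with an observer of the plant's order. Their observer normal form rests on an output transformation $\Gamma$, chosen such that the unknown inputs cancel from certain combinations of the sensors. Each combination drives one RED, and the REDs converge one after another.

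One sensor may thus enter many blocks, and one block may disturb all later ones. If a sensor fails or an input exceeds its bound, other combinations of the sensors are needed, and they depend on where the failure occurred. This raises the question whether the choice of $\Gamma$ can be avoided: can one observer of moderate order be exact for all useful combinations at once?

The usual response to an unknown fault location is a bank of observers (Massoumnia, Verghese & Willsky, 1989; Chong, Wakaiki & Hespanha, 2015). Yang, Murguia, Kuijper and Nešić (2019) run one linear unknown input observer for each admissible subset of sensors and actuators, under rank conditions of matching type. Lee, Shim and Eun (2018) avoid the combinatorial bank by running one linear partial observer per sensor. Their method relies on superposition and leaves a residual error under disturbances. Linear differentiators cannot be both robust and exact (Levant, 1998; Seeber & Haimovich, 2023), and the RED does not obey superposition. The unit-vector super-twisting algorithm (Nagesh & Edwards, 2014) does not solve the problem either, because a corrupted component changes the gains of all others.

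The contribution of this article is a nonlinear output injection that retains enough superposition to replace the whole bank. The constant output transformation is replaced by one that is constant on the cones of a hyperplane arrangement. The order of the resulting observer is linear in $n$ for fixed $p$ and $m$. For $m\ge2$, it is asymptotically within a factor of two of a worst-case lower bound. For $p=m$, one state estimate of an observer of order $2n+1$ serves all patterns.

Several ingredients are classical:

- The subspaces of Section 3.1 go back to Molinari (1976) and Willems (1981). See Darouach (2026) for functional observability of a single fixed system.
- The decomposition in Lemma 3.2 is a conformal decomposition in the spirit of Rockafellar (1969). Simplicial cones also occur in simplex sliding mode control (Bartolini, Parodi, Utkin & Zolezzi, 1999).
- Gains driven by a norm observer are used by Oliveira, Estrada and Fridman (2017), and a differentiator fed through an integrator by Levant and Livne (2020).
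- The recursion in Lemma 4.2(b) follows the ideas of Levant (2003) and Andrieu, Praly and Astolfi (2008).

Section 2 formulates the problem and Section 3 states the results. Section 4 constructs the observers and proves their convergence. Examples follow in Section 5, and Section 6 concludes.

### 1.1 Preliminaries

For $\alpha>0$, write $\lfloor s\rceil^\alpha=|s|^\alpha\operatorname{sign}s$. The symbol $\lfloor s\rceil^0$ denotes the set-valued sign, with $\lfloor0\rceil^0=[-1,1]$. Sums and products of sets are taken elementwise. Linear functionals are row vectors, and $\mathcal X^\perp$ is the space of rows annihilating a subspace $\mathcal X$. Signals are measurable and locally bounded. Solutions of differential inclusions are locally absolutely continuous (Filippov, 1988).

## 2. Problem statement

Consider
$$\dot x=Ax+D\Delta,\qquad y=Cx+v,\tag{1}$$
with $x\in\mathbb R^n$, $\Delta\in\mathbb R^m$, $y\in\mathbb R^p$, $\operatorname{rank}D=m\ge 1$ and $\operatorname{rank}C=p$. The triple $(A,D,C)$ is assumed to be strongly observable (Hautus, 1983): $Cx\equiv0$ implies $x\equiv0$, whatever the input. The matrix $A$ may be unstable. Nominal bounds $L_1,\dots,L_m>0$ are given.

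A *pattern* is a pair $P=(J,K)$ with $J\subset\{1,\dots,m\}$ and $K\subset\{1,\dots,p\}$. The signals *obey* $P$ if
$$|\Delta_i(t)|\le L_i\quad(i\notin J),\qquad v_j(t)=0\quad(j\notin K)$$
for all $t\ge0$. The inputs in $J$ and the errors of the sensors in $K$ are arbitrary and may be unbounded. Sensors outside $K$ are called *intact*. Let $C_P$ consist of their rows of $C$, let $\mathcal Y_P$ be the row space of $C_P$, and let $D_J$ consist of the columns of $D$ in $J$.

An *observer of order* $n_o$ is a system $\dot\zeta\in F(\zeta,y)$, $\zeta\in\mathbb R^{n_o}$, with locally bounded outputs $h(\zeta,y)$. Solutions are required to exist from every initial state and to extend to $[0,\infty)$. From a given initial state, they must be bounded on bounded intervals, uniformly for $y$ in bounded sets.

A scalar output $h$ is *exact for the row $f$ under $P$* if, for all initial states, all signals obeying $P$ and all solutions, $h(\zeta(t),y(t))=fx(t)$ holds after a finite time.

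The goal is an observer whose dynamics do not depend on $P$ and which has an exact output for every pair $(f,P)$ for which this is possible at all. The pattern need not be identifiable from $y$, so no redundancy of the sensors is assumed.

## 3. Exact functionals and observer design

### 3.1 Functionals that can remain exact

For a pattern $P$, define
$$\begin{aligned}
\mathcal V_0&=\mathbb R^n,&\mathcal V_{k+1}&=\ker C_P\cap A^{-1}(\mathcal V_k+\operatorname{im}D),\\
\mathcal R_0&=\{0\},&\mathcal R_{k+1}&=\ker C_P\cap(A\mathcal R_k+\operatorname{im}D_J).
\end{aligned}\tag{2}$$
Both sequences are monotone and become stationary after at most $n$ steps. Denote their limits by $\mathcal V_P$ and $\mathcal R_P$, and put
$$\mathcal S_P=A\mathcal R_P+\operatorname{im}D_J,\qquad
\mathcal E_P=(\mathcal V_P+\mathcal R_P)^\perp,\qquad
\mathcal M_P=(\mathcal V_P+\mathcal S_P)^\perp .$$
Since $\mathcal R_P=\mathcal S_P\cap\ker C_P$ and $\mathcal V_P\subset\ker C_P$, one has $(\mathcal V_P+\mathcal S_P)\cap\ker C_P=\mathcal V_P+\mathcal R_P$. Hence
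$$\mathcal E_P=\mathcal M_P+\mathcal Y_P.\tag{3}$$

The space $\mathcal V_P$ is the weakly unobservable subspace for the intact sensors. It is zero if $K=\emptyset$. Let $\nu\in\{1,\dots,n\}$ be the least integer such that $\mathcal V_\nu=\mathcal V_P$ for every pattern.

**Theorem 3.1.** *If $f\notin\mathcal E_P$, no observer has an output that is exact for $f$ under $P$.*

The proof is given in Appendix A.

### 3.2 Sign-preserving powers

Componentwise powers act as scalar powers on the $d$ coordinates of $\mathbb R^d$. The following maps do so, up to a bounded factor, on any finite set of functionals.

**Lemma 3.2.** *Let $\mathcal F\subset\mathbb R^{1\times d}$ be a finite set of nonzero rows. There are $H\ge1$, continuous maps $\Psi_\alpha:\mathbb R^d\to\mathbb R^d$ for $0<\alpha<1$, and a bounded upper semicontinuous map $\Psi_0$ with nonempty compact convex values, such that $|\Psi_\alpha(w)|\le\mathrm{const}\,|w|^\alpha$ for $\alpha>0$ and*
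$$a\Psi_\alpha(w)\subset[1,H]\,\lfloor aw\rceil^\alpha\qquad(a\in\mathcal F,\ w\in\mathbb R^d,\ 0\le\alpha<1).\tag{4}$$

*Proof.* The hyperplanes $\ker a$, $a\in\mathcal F$, and the coordinate hyperplanes divide $\mathbb R^d$ into pointed polyhedral cones. Barycentric subdivision yields finitely many simplicial cones that cover $\mathbb R^d$ and meet in common faces. No $a\in\mathcal F$ changes sign on any of them.

Choose one generator $r$ on each ray, long enough that $|ar|\in\{0\}\cup[1,M]$ for all $a\in\mathcal F$ and some $M\ge1$. On the cone generated by $r_1,\dots,r_d$, define
$$\Psi_\alpha\Big(\sum_i c_ir_i\Big)=\sum_i c_i^\alpha r_i,\qquad c_i\ge0,\quad\alpha>0.$$
The definitions agree on common faces, so $\Psi_\alpha$ is continuous. It is homogeneous of degree $\alpha$. Let $\Psi_0(w)$ be the convex hull of the vectors $r_1+\dots+r_d$ over all $d$-dimensional cones containing $w$.

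Fix $a$ and a cone, say with $t_i=ar_i\ge0$ for all $i$. Each $t_i$ is zero or lies in $[1,M]$, so $c_i\le aw$ whenever $t_i\ne0$. Therefore
$$(aw)^\alpha\le\sum_i c_i^\alpha t_i^\alpha\le\sum_i c_i^\alpha t_i\le dM\,(aw)^\alpha .$$
Moreover, $\sum_it_i\in[1,dM]$ because the $r_i$ form a basis. If $aw>0$, then $a\ge0$ on every cone containing $w$. The case of the opposite sign is symmetric, and (4) follows with $H=dM$. ∎

In particular, the values of the other functionals at $w$ can change $a\Psi_\alpha(w)$ only within a fixed sector, however large they are.

### 3.3 Proposed observers

The first observer has the form
$$\begin{aligned}
\dot\xi&=z-Ey+\kappa\mu\,\Psi_{1/2}(Zz-\xi),\\
\dot z&\in2\mu\,\Psi_0(Zz-\xi),\\
\dot\rho&=-\rho/2+|y|,\qquad \mu=\gamma(1+|\rho|+|y|),
\end{aligned}\tag{5}$$
with $\xi,z\in\mathbb R^d$ and $\rho\in\mathbb R$. The main result is the following.

**Theorem 3.3.** *For every strongly observable plant (1), the data in (5) can be chosen with $d\le(p-m+1)n$ such that, for every pattern $P$ and every $f\in\mathcal E_P$, a linear function of $(z,y)$ is exact for $f$ under $P$.*

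*If $p=m$, one can take $d=n$, and then*
$$x(t)-z(t)\in\mathcal V_P+\mathcal S_P$$
*holds after a finite time for every pattern $P$ that the signals obey.*

The gain $\mu$ depends on all measurements, so the convergence time of (5) may depend on the faults. This dependence can be removed at the price of a higher order.

**Theorem 3.4.** *For every strongly observable plant (1), there is an observer with constant gains and of order less than $2pn(n+1)$ with the following property. For every pattern $P=(J,K)$ and every $f\in\mathcal E_P$, it has a linear output $h_{f,P}$ such that, whenever $0\le\eta\le1$, $|\Delta_i|\le L_i$ for $i\notin J$ and $|v_j|\le\eta$ for $j\notin K$,*
$$|h_{f,P}(t)-fx(t)|\le c\,|f|\,\eta^{1/\nu}\qquad(t\ge t_*).$$
*The constant $c$ depends only on the plant and the bounds $L_i$. The time $t_*$ depends only on these and on the initial states. In particular, $h_{f,P}$ is exact for $f$ under $P$.*

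Both theorems are proved in Section 4. The factor $p-m+1$ in Theorem 3.3 cannot be avoided in general.

**Theorem 3.5.** *Let $2\le m\le p\le n$. There is a strongly observable plant (1) such that every observer with locally Lipschitz outputs, exact for all $f\in\mathcal E_P$ under all $P$, has order*
$$n_o\ge(p-m+1)(n-p).$$

*Proof.* Put $r=p-m$ and consider the integrator chains
$$w_1^{(r+1)}=\Delta_1,\qquad\dot w_i=\Delta_i\ \ (1<i<m),\qquad w_m^{(n-p+1)}=\Delta_m .$$
The sensors measure $w_1,\dots,w_m$ and $w_m+w_1^{(j)}$ for $j=1,\dots,r$. This plant has the required dimensions and ranks.

For $j=0,\dots,r$, let $P_j$ have $J=\emptyset$ and intact sensors $1,\dots,m-1$ and $m+j$. If these outputs vanish identically, so does the state. Thus $\mathcal E_{P_j}$ contains all rows.

Feed the observer, from a fixed initial state, with $y_1=\dots=y_{m-1}=0$ and $y_{m+j}=\pi_j$, where $\pi_0,\dots,\pi_r$ are arbitrary polynomials of degree at most $n-p$. For each $j$, this is a measurement obeying $P_j$, generated by $w_m=\pi_j$, $w_i=0$ for $i<m$, and $\Delta=0$. After a finite time, the observer therefore outputs all $\pi_j^{(i)}(t)$ with $0\le j\le r$ and $0\le i\le n-p$.

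There are countably many integer times. Hence, for one integer $t$, this holds on a set of polynomial tuples that is not Lebesgue null. The map from the tuples to their derivatives at $t$ is a linear bijection. It follows that a locally Lipschitz function of $(\zeta,y_m,\dots,y_p)\in\mathbb R^{n_o+r+1}$ has a non-null image in $\mathbb R^{(r+1)(n-p+1)}$. This requires $n_o+r+1\ge(r+1)(n-p+1)$. ∎

**Remark 1.** For fixed $2\le m\le p$, the ratio of the order of (5) to this bound is at most $2+O(1/n)$. For $2\le m<p$ and $n>2p$, an observer of the plant's order with locally Lipschitz outputs cannot in general serve all patterns.

**Remark 2.** Redundancy can be exploited by a static selection, as in the subset tests of Chong et al. (2015). Suppose that the plant stays strongly observable after removal of any $2s$ sensors, that all input bounds hold, and that at most $s$ sensors are faulty. Let $\hat x_K$ be the state estimate for the pattern $(\emptyset,K)$. Then the componentwise expression $\min_{|K|=s}\max_{|K'|=s}\hat x_{K\cup K'}$ eventually equals $x$. Indeed, every maximum includes an exact estimate, and one maximum includes only exact estimates.

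## 4. Construction of the observers

### 4.1 Description of the design

**Step 1: A common space of differential expressions.** Consider tuples $a=(a_0,\dots,a_{n-1})$ of rows $a_j\in\mathbb R^{1\times p}$, and put
$$\sigma a=(a_1,\dots,a_{n-1},0),\qquad g(a)=\sum_ja_jCA^j=a_0C+g(\sigma a)A .$$
Define
$$\mathcal A=\{a:\ g(\sigma^ia)D=0\text{ for all }i\ge1\},\qquad d=\dim\mathcal A .$$
This space is invariant under $\sigma$. Identify it with $\mathbb R^{1\times d}$ by choosing a basis, and define matrices by $\sigma a=aZ$, $a_0=aE$ and $g(a)=aG$. Then $Z^n=0$, $G=EC+ZGA$ and $ZGD=0$. Every trajectory of (1) thus satisfies
$$ZG\dot x=Gx-ECx .\tag{6}$$

**Step 2: Functionals for each pattern.** Patterns with $\mathcal M_P=\{0\}$ need no dynamics, by (3), and are omitted. For the others, the following lemma is used. It is proved in Appendix B.

**Lemma 4.1.**

*(a) One has $d\le(p-m+1)n$. If $p=m$, then $g:\mathcal A\to\mathbb R^{1\times n}$ is bijective.*

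*(b) Every $f\in\mathcal M_P$ equals $g(a)$ for some $a\in\mathcal A$ such that all $a_j$ vanish at the sensors in $K$, $a_j=0$ for $j\ge\nu$, and $g(\sigma^ia)\in\mathcal M_P$ for all $i\ge0$.*

*(c) There are a matrix $T$ of full row rank, whose row space contains $\mathcal M_P$, and matrices $N,\Xi$ such that*
$$TA=(N-I)T+\Xi C_P,\qquad N^n=0,\qquad TD_J=0 .$$

Choose a basis of $\mathcal M_P$ and, for each basis element, a tuple $a$ as in (b). Let $\mathcal F_P$ consist of all nonzero rows $aZ^i$, $i\ge0$, obtained in this way.

**Step 3: Output injection.** Apply Lemma 3.2 to $\mathcal F=\bigcup_P\mathcal F_P$, and set $\kappa=4H+4$.

**Step 4: Gain and outputs.** Choose $\gamma\ge1$ large enough for (8) below. Under $P$, the basis functional $aGx$ is estimated by $az$. Functionals in $\mathcal Y_P$ are read from the intact sensors. By (3), linear combinations of these cover $\mathcal E_P$.

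### 4.2 Convergence of the observers

By (4), each selected functional of the error obeys a scalar inclusion with uncertain gains. The required stability results are proved in Appendix C.

**Lemma 4.2.** *Let $H\ge1$.*

*(a) Let $\mu(t)\ge1$ be measurable and locally bounded, and let $\kappa=4H+4$. Every solution of*
$$\dot e_1\in e_2-\kappa\mu[1,H]\lfloor e_1\rceil^{1/2},\qquad
\dot e_2\in\mu\big([-1,1]-2[1,H]\lfloor e_1\rceil^0\big)$$
*vanishes after a finite time.*

*(b) For every $k\ge1$, there are $\kappa_1,\dots,\kappa_k,\delta>0$ and a continuous positive definite function $W$, with $W(\tau^ke_1,\dots,\tau e_k)=\tau W(e)$ for $\tau>0$, such that every solution of*
$$\begin{aligned}
\dot e_i&\in e_{i+1}-\kappa_i[1,H]\lfloor e_1+\omega\rceil^{(k-i)/k}\qquad(i<k),\\
\dot e_k&\in[-1,1]-\kappa_k[1,H]\lfloor e_1+\omega\rceil^0
\end{aligned}\tag{7}$$
*with $|\omega(t)|\le\bar\omega$ satisfies, for $t\ge t_0$,*
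$$W(e(t))\le\max\{W(e(t_0))-(t-t_0),\ (\bar\omega/\delta)^{1/k}\}.$$

*Proof of Theorem 3.3.* The filter for $\rho$ is linear. Given $\rho$ and $y$, the remaining right-hand side of (5) is upper semicontinuous, convex-valued and of linear growth. Hence (5) is an observer in the sense of Section 2.

Let the signals obey $P$, and put $\chi=Tx$. By Lemma 4.1(c),
$$\dot\chi=(N-I)\chi+\Xi C_Px+TD\Delta .$$
The last term involves only inputs that respect their bounds. Furthermore, $|C_Px|\le|y|$ and $|e^{(N-I)t}|\le\mathrm{const}\,e^{-t/2}$. Since
$$\int_0^te^{-(t-s)/2}|y(s)|\,ds=\rho(t)-e^{-t/2}\rho(0),$$
there is a constant $c$, independent of the signals and initial states, such that $|\chi|\le c(1+|\rho|)$ and $|\dot\chi|\le c(1+|\rho|+|y|)$ after some time $t_0$.

For $a\in\mathcal F_P$, the row $aG$ lies in the row space of $T$. There are finitely many patterns and rows, so a single $\gamma$ ensures
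$$|aG\dot x|\le\mu\qquad(a\in\mathcal F_P,\ \text{almost all }t\ge t_0)\tag{8}$$
for every pattern $P$ that is obeyed.

It is now shown that $az=aGx$ eventually holds for each $a\in\mathcal F_P$, by induction on the least $i$ with $aZ^i=0$. The row $aZ$ is zero or belongs to $\mathcal F_P$. Thus $aZz=aZGx$ after a finite time, either trivially or by the induction hypothesis. From then on, the errors
$$e_1=a(ZGx-\xi),\qquad e_2=a(Gx-z)$$
satisfy $a(Zz-\xi)=e_1$. Moreover, $aEv=a_0v=0$, since $a_0$ involves only intact sensors. Equations (5) and (6) give
$$\dot e_1=e_2-\kappa\mu\,a\Psi_{1/2}(Zz-\xi),\qquad
\dot e_2\in aG\dot x-2\mu\,a\Psi_0(Zz-\xi).$$
By (4) and (8), Lemma 4.2(a) applies, and $e_2$ vanishes after a finite time. This completes the induction.

The outputs of Step 4 are therefore exact, and Lemma 4.1(a) bounds $d$. If $p=m$, the basis of $\mathcal A$ can be chosen with $G=I$. Then $f(x-z)=0$ eventually holds for all $f\in\mathcal M_P$, which is the last assertion. ∎

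*Proof of Theorem 3.4.* Below, $c$ denotes constants depending only on the plant and the $L_i$. Constants $c_0$ may also depend on the initial states.

*The observer.* Put $\zeta_0=y$ and use the filters
$$\dot\zeta_l=-\zeta_l+\zeta_{l-1},\qquad l=1,\dots,n+\nu-1 .$$
Let $u\in\mathbb R^{q}$, $q=p(n+\nu)$, stack $\zeta_0,\dots,\zeta_{n+\nu-1}$. With $w=u/L-z_1$ and $z_i\in\mathbb R^q$, add
$$\dot z_i=z_{i+1}+\kappa_i\Psi_{(\nu-i)/\nu}(w)\quad(i<\nu),\qquad\dot z_\nu\in\kappa_\nu\Psi_0(w).\tag{9}$$
The total order is $p(n+\nu-1)+\nu q<2pn(n+1)$. It remains to choose $L$, the gains and the set $\mathcal F$.

*Signals independent of the faults.* Fix $P$ and take $T,N,\Xi$ from Lemma 4.1(c). Let the rows of $C_1T=\Theta C_P$ span the intersection of $\mathcal Y_P$ with the row space of $T$.

For the analysis, let $\zeta_l^*$ be the intact components of a copy of the filters that has the same initial state and is driven by $Cx$. They differ from the corresponding actual components by at most $\eta$. Put
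$$\hat\chi=\sum_{i=1}^nN^{i-1}\Xi\zeta_i^*,\qquad\tilde\chi=Tx-\hat\chi,\qquad
\varepsilon_l=\Theta\zeta_l^*-C_1\sum_{i=1}^nN^{i-1}\Xi\zeta^*_{i+l}\quad(0\le l<\nu).$$
With $\lambda=d/dt+1$, direct differentiation gives
$$\dot{\tilde\chi}=(N-I)\tilde\chi+TD\Delta,\qquad\varepsilon_0=C_1\tilde\chi,\qquad\lambda\varepsilon_l=\varepsilon_{l-1}\quad(l\ge1).$$
Consequently, $\tilde\chi$, $\dot{\tilde\chi}$ and all $\varepsilon_l$ are bounded by $c+c_0e^{-t/2}$.

Let $f=g(a)$ be a basis element of $\mathcal M_P$, with $a$ as in Lemma 4.1(b). Write $g(\sigma^ia)=b_iT$, so that $b_\nu=0$ and $b_iTD=0$ for $i\ge1$. The row
$$\big(b_{i-1}-b_i(N-I)\big)T=a_{i-1}C+b_i\Xi C_P$$
belongs to $\mathcal Y_P$. Hence $b_{i-1}-b_i(N-I)=\beta_{i-1}C_1$ for some row $\beta_{i-1}$, and
$$b_{i-1}\tilde\chi=\beta_{i-1}\varepsilon_0+\tfrac d{dt}(b_i\tilde\chi),\qquad i=1,\dots,\nu .$$
Thus $b_0\tilde\chi=\sum_{j<\nu}\beta_j\varepsilon_0^{(j)}$ in the sense of distributions. Rewrite this sum as $\sum_{j<\nu}\gamma_j\lambda^j\varepsilon_0$, and define $\varphi=\sum_{j<\nu}\gamma_j\varepsilon_{\nu-1-j}$. Then $\lambda^{\nu-1}\varphi=b_0\tilde\chi$, and so
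$$fx=\sum_{i=0}^{\nu-1}\binom{\nu-1}{i}\varphi^{(i)}+b_0\hat\chi .\tag{10}$$

Both $\varphi$ and $\lambda^{\nu-1}\varphi$ are bounded by $c+c_0e^{-t/2}$. The interpolation inequality for intermediate derivatives, applied to $e^t\varphi$ on unit intervals, gives a bound of the same form for $\varphi^{(i)}$, $i<\nu$. Differentiating $\lambda^{\nu-1}\varphi=b_0\tilde\chi$ gives it for $\varphi^{(\nu)}$ almost everywhere. One can therefore choose a single $L$ such that $|\varphi^{(\nu)}|\le L$ for all patterns and basis elements, after a time $t_0$ determined by the initial states.

*Convergence.* By construction, $\varphi$ is a fixed linear combination of the $\zeta_l^*$. Hence there is a row $b\in\mathbb R^{1\times q}$ with $|bu-\varphi|\le c\eta$. Apply Lemma 3.2 to the set of all nonzero rows $b$ so obtained, and take the gains in (9) from Lemma 4.2(b) with $k=\nu$. If $b=0$, then $\varphi=0$ and nothing has to be differentiated.

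For $b\neq0$, the errors $e_i=\varphi^{(i-1)}/L-bz_i$ satisfy (7) for $t\ge t_0$, with $|\omega|\le c\eta$. Before $t_0$, they satisfy (7) with $[-1,1]$ replaced by $[-c_0,c_0]$. The right-hand side has linear growth and $\eta\le1$, so $|e(t_0)|\le c_0$. Lemma 4.2(b) now yields $|e(t)|\le c\eta^{1/\nu}$ after a time $t_*\le c_0$.

In (10), replace $\varphi^{(i)}$ by $Lbz_{i+1}$ and the $\zeta_i^*$ by the actual filter states. This defines $h_{f,P}$ with the required error bound. Linearity and (3) extend the result to all of $\mathcal E_P$. ∎

## 5. Examples

### 5.1 A plant with exponentially many useful sensor combinations

Let $1\le r<p$ and consider
$$\dot s=B_1\Delta_a+B_2w,\qquad\dot w=\Delta_b,\qquad y=s+v,\tag{11}$$
with $s\in\mathbb R^p$, $\Delta_a\in\mathbb R^r$ and $w,\Delta_b\in\mathbb R^{p-r}$. Suppose that $[B_1\ B_2]$ is invertible and that all $r\times r$ minors of $B_1$ are nonzero. The plant is strongly observable, with $m=p$ and $n=2p-r$.

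For each set of $r+1$ sensors there is, up to scaling, exactly one nonzero row $b$ supported on this set with $bB_1=0$. All of its $r+1$ entries are nonzero, so different sets give non-proportional rows. The velocity $bB_2w=\frac d{dt}(bs)$ can be reconstructed from these sensors alone, provided that $\Delta_b$ respects its bounds.

A bank with one scalar super-twisting differentiator for each of these combinations has $2\binom p{r+1}$ states. For $p=20$ and $r=10$, this is $335\,920$. The observer (5) has $61$ states and covers all other patterns as well.

### 5.2 An injection computed by sorting

Let $r=1$ and $B_1=(1,\dots,1)^{\mathrm T}$ in (11), so that all sensors share one unknown drift. The relevant functionals are the pairwise differences.

For a vector $e$ with sorted entries $e_{(1)}\le\dots\le e_{(p)}$, assign to the entry of rank $k$ the value
$$\Psi_\alpha(e)_{(k)}=\sum_{l<k}\big(e_{(l+1)}-e_{(l)}\big)^\alpha,\qquad\alpha>0 .$$
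Let $\Psi_0(e)$ be the convex hull of the rank vectors of all orderings compatible with $e$. Then (4) holds for all differences, with $H=p-1$.

Let $L\ge1$ bound the second derivatives of all $s_i-s_j$. A simplified version of (5) suffices here:
$$\dot\xi=z+4pL\,\Psi_{1/2}(y-\xi),\qquad\dot z\in2L\,\Psi_0(y-\xi).$$
By Lemma 4.2(a), $z_i-z_j$ equals $\frac d{dt}(s_i-s_j)$ after a finite time whenever sensors $i$ and $j$ are intact. This holds regardless of what the other $p-2$ sensors report.

### 5.3 The aircraft model

In the seventh-order example of Niederwieser et al. (2021), $y_1$ is the roll rate and $y_2$ is the yaw angle. The transformed outputs are $y_2-0.2708\,y_1$ and $y_1$, so a faulty roll rate sensor enters both blocks of their observer.

The yaw angle has relative degree three. For the pattern $(\emptyset,\{1\})$, the space $\mathcal E_P$ is therefore spanned by the yaw angle, the yaw rate and the yaw acceleration. The observer (5), of order at most $29$, reconstructs these three quantities under this fault and the entire state in its absence.

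## 6. Conclusion

For strongly observable linear plants, exact estimation under all patterns of faulty sensors and violated input bounds does not require an observer for each pattern. One sliding mode observer of order at most $2(p-m+1)n+1$ attains, for all patterns simultaneously, the largest possible space of exact functionals. A larger observer, still of polynomial order, makes the bounds on convergence time and small-noise accuracy independent of the faults.

The gains obtained here are conservative, and no efficient evaluation of $\Psi_\alpha$ is claimed for general plants. The lower bound is a worst-case statement for $m\ge2$. It remains open whether order $n$ always suffices when $p=m$.

## Appendix A. Proof of Theorem 3.1

Throughout, the faulty sensors are made to report zero, so that $y$ is determined by $C_Px$. Fix an observer, an initial observer state and an output $h$. If $f\notin\mathcal E_P$, then $f$ fails to annihilate $\mathcal R_P$ or $\mathcal V_P$. In each case, a solution is constructed with $h(k)\ne fx(k)$ for all integers $k\ge1$.

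**Case 1: $f$ does not annihilate $\mathcal R_P$.** Let $r\in\mathcal R_P$. By (2), there are $r_0=r,r_1,\dots,r_{n-1}\in\ker C_P$, $r_n=0$ and vectors $\delta_j$ with $r_j=Ar_{j+1}+D_J\delta_j$.

Choose a smooth $\theta:[0,1]\to[0,1]$ that vanishes on $[0,1-\epsilon]$ and equals one near $1$. Apply $\Delta_J=\sum_{j<n}\delta_j\theta^{(j+1)}$, with all other inputs zero. The response from $x(0)=0$ is
$$x(t)=\sum_{j<n}r_j\theta^{(j)}(t)+\int_0^te^{A(t-s)}Ar\,\theta(s)\,ds .$$
Thus $x(1)=r+O(\epsilon)$ and $C_Px=O(\epsilon)$ on $[0,1]$.

Suppose that plant and observer trajectories have been constructed on $[0,k-1]$. Measurements on $[k-1,k]$ within distance one of the free response produce values $h(k)$ in a bounded set. Use the input above, shifted in time, with $|fr|$ large and $\epsilon$ small. This puts $fx(k)$ outside that set. Concatenation over $k$ gives locally bounded signals obeying $P$.

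**Case 2: $f$ does not annihilate $\mathcal V_P$.** Since $A\mathcal V_P\subset\mathcal V_P+\operatorname{im}D$, there is a matrix $\Phi$ such that $\mathcal V_P$ is invariant under $A+D\Phi$. For each $k$, choose a trajectory $x_k$ starting in $\mathcal V_P$, with input $\Phi x_k$ on $[0,k]$ and zero afterwards, such that $fx_k(k)\ne0$. This is possible because $e^{(A+D\Phi)k}$ maps $\mathcal V_P$ onto itself.

Scale $x_k$ so that its input respects all bounds and $|x_k|\le1$ on $[0,k]$. For $0\le\epsilon_k\le2^{-k}$, the sum $x=\sum_k\epsilon_kx_k$ is then a trajectory whose input respects all bounds. Because $C_Px_j=0$ on $[0,j]$, its measurement on $[0,k]$ depends only on $\epsilon_1,\dots,\epsilon_{k-1}$.

Given these coefficients, extend the observer solution to $[0,k]$, which fixes $h(k)$. Choose $\epsilon_k$ such that
$$g_k:=\Big|h(k)-\sum_{j\le k}\epsilon_jfx_j(k)\Big|>0,\qquad\epsilon_k|f|\le2^{-k}g_j\quad(j<k).$$
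At most one value of $\epsilon_k$ violates the first condition, so such a choice exists. The later terms change $fx(k)$ by at most $g_k/2$. Hence $h(k)\ne fx(k)$ for every $k$. ∎

## Appendix B. Proof of Lemma 4.1

**(b)** Taking annihilators in (2) gives
$$\mathcal V_{k+1}^\perp=\mathcal Y_P+\{f'A:\ f'\in\mathcal V_k^\perp,\ f'D=0\}.$$
By induction on $k\le n$, every $f\in\mathcal V_k^\perp$ equals $g(a)$ for some $a\in\mathcal A$ that involves only intact sensors, has $a_j=0$ for $j\ge k$, and satisfies $g(\sigma^ia)\in\mathcal V_P^\perp$ for all $i$. Take $k=\nu$.

Suppose in addition that $g(a)$ annihilates $\mathcal S_P$. For $r\in\mathcal R_P=\mathcal S_P\cap\ker C_P$,
$$g(\sigma a)Ar=g(a)r-a_0Cr=0 .$$
Together with $g(\sigma a)D=0$, this shows that $g(\sigma a)$ annihilates $\mathcal S_P$. Iteration proves (b).

**(a)** For $a(s)=\sum_ja_js^j$, the recursion for $g$ gives
$$a(s)C=g(a)+\sum_{i\ge1}s^{i-1}g(\sigma^ia)(sI-A).$$
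If $a\in\mathcal A$ and $g(a)=0$, it follows that $a(s)C(sI-A)^{-1}D=0$.

By strong observability, the transfer matrix $C(sI-A)^{-1}D$ has $m$ rows that are independent over $\mathbb R(s)$. An element of its left kernel is determined by its entries in the other $p-m$ positions. These entries are polynomials of degree less than $n$. The kernel of $g$ on $\mathcal A$ therefore has dimension at most $(p-m)n$.

By (b), applied to the pattern $(\emptyset,\emptyset)$, the map $g$ is onto $\mathbb R^{1\times n}$. Both assertions follow.

**(c)** If $b\in\mathcal S_P^\perp$, then $bA\in\mathcal R_P^\perp=\mathcal S_P^\perp+\mathcal Y_P$. Hence there is a linear map $\hat A:\mathcal S_P^\perp\to\mathcal S_P^\perp$ with $bA-\hat A(b)\in\mathcal Y_P$. Let $\mathcal O$ be the smallest $\hat A$-invariant subspace containing $\mathcal S_P^\perp\cap\mathcal Y_P$.

For a tuple $a$ as in (b),
$$g(\sigma^ia)-\hat A\big(g(\sigma^{i+1}a)\big)\in\mathcal S_P^\perp\cap\mathcal Y_P .$$
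Downward induction on $i$ gives $g(a)\in\mathcal O$. Thus $\mathcal M_P\subset\mathcal O$.

Let the rows of $T$ be a basis of $\mathcal O$, and let $A_1$ represent $\hat A$ in this basis. Then $TD_J=0$ and $TA=A_1T+\Xi_1C_P$ for some $\Xi_1$. Let the rows of $C_1T=\Theta C_P$ span $\mathcal S_P^\perp\cap\mathcal Y_P$. By the definition of $\mathcal O$, the pair $(C_1,A_1)$ is observable.

Choose $\Pi$ such that all eigenvalues of $A_1-\Pi C_1$ equal $-1$. Then $N=A_1-\Pi C_1+I$ and $\Xi=\Xi_1+\Pi\Theta$ have the required properties. ∎

## Appendix C. Proof of Lemma 4.2

**(a)** Put $r=\lfloor e_1\rceil^{1/2}$ and $W=\max\{|r|,|e_2|,|e_2-r|\}$. While $W>0$, the zeros of $e_1$ are isolated. Indeed, at such a zero $e_2\ne0$, and $\dot e_1$ has the sign of $e_2$ nearby because $\mu$ is locally bounded. Between these zeros, $W$ is locally absolutely continuous.

By symmetry, let $e_1>0$. Then $W=\max\{e_2,\ r,\ r-e_2\}$ and
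$$-(2H+1)\mu\le\dot e_2\le-\mu,\qquad\dot r\le\tfrac12(e_2/r-\kappa\mu).$$

- If $W=e_2$, the derivative of this term is at most $-1$.
- If $W=r$, then $e_2\le r$ and $\dot r\le(1-\kappa)/2\le-1$.
- If $W=r-e_2$, then $e_2\le0$ and $\dot r-\dot e_2\le-\kappa\mu/2+(2H+1)\mu\le-1$.

The continuous function $W$ thus decreases at least at unit rate whenever it is positive. It reaches zero and stays there.

**(b)** The following stronger statement is proved by induction on $k$, for all $H$. The function $W$ can be chosen locally Lipschitz outside the origin, with upper directional derivative at most $-1$ along every vector permitted by (7), whenever $e\ne0$ and $|\omega|\le\delta W(e)^k$. Integration then gives the lemma.

For $k=1$, take $W=|e_1|$, $\kappa_1=2$ and $\delta=1/2$.

Let $k\ge2$, and let $\tilde W,\tilde\kappa_i,\tilde\delta$ be given for order $k-1$ and sector bound $H^2$. Write $\tilde e=(e_2,\dots,e_k)$ and $\alpha=(k-1)/k$. For a parameter $\Lambda>0$, put
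$$\kappa_1=\Lambda^\alpha,\qquad\kappa_i=H\tilde\kappa_{i-1}\Lambda^{(k-i)/k}\quad(i\ge2),\qquad s=\Lambda e_1,\qquad\psi=\lfloor s+\Lambda\omega\rceil^\alpha .$$
Then $\dot s\in\Lambda(e_2-[1,H]\psi)$. The injection term in the equation for $e_i$, $i\ge2$, is $H\tilde\kappa_{i-1}[1,H]\lfloor\psi\rceil^{(k-i)/(k-1)}$.

Choose $\epsilon>0$ with $2H(2\epsilon)^\alpha\le\tilde\delta$, and define
$$\varrho=\operatorname{dist}\big(s,\ \{\lfloor\theta e_2\rceil^{1/\alpha}:\ 1/H\le\theta\le1\}\big),\qquad
W=\max\{\tilde W(\tilde e),\ (\varrho/\epsilon)^{1/k}\},\qquad\delta=\frac\epsilon{2\Lambda}.$$
The function $W$ is continuous, positive definite and homogeneous. It is locally Lipschitz outside the origin, because $\varrho$ is locally Lipschitz and the first term dominates near nonzero points with $\varrho=0$.

By homogeneity, it suffices to consider points with $W=1$, where $|\Lambda\omega|\le\epsilon/2$. Each term that attains the maximum is examined separately.

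*Suppose $\tilde W=1$.* Since $\varrho\le\epsilon$, there is $\theta\in[1/H,1]$ with $|s+\Lambda\omega-\lfloor\theta e_2\rceil^{1/\alpha}|\le2\epsilon$. The inequality $|\lfloor a\rceil^\alpha-\lfloor b\rceil^\alpha|\le2|a-b|^\alpha$ gives
$$\psi=\theta(e_2+\tilde\omega),\qquad|\tilde\omega|\le2H(2\epsilon)^\alpha\le\tilde\delta .$$
For $0\le\beta\le1$, one has $H\theta^\beta[1,H]\subset[1,H^2]$. The velocity of $\tilde e$ therefore satisfies (7) of order $k-1$, with sector bound $H^2$ and noise $\tilde\omega$. By induction, the derivative of $\tilde W$ is at most $-1$.

*Suppose $\varrho=\epsilon$.* By symmetry, let $s$ lie above the interval in the definition of $\varrho$. With $\bar e=\max\{e_2,e_2/H\}$, one has $\varrho=s-\lfloor\bar e\rceil^{1/\alpha}$ locally. Because $\tilde W\le1$, the quantities $\tilde e$, $s$, $\psi$ and $\dot e_2$ are bounded independently of $\Lambda$. By compactness,
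$$\psi\ge\big\lfloor\lfloor\bar e\rceil^{1/\alpha}+\epsilon/2\big\rceil^\alpha\ge\bar e+c_1$$
for some $c_1>0$ independent of $\Lambda$. For every $c\in[1,H]$, it follows that $e_2-c\psi=c(e_2/c-\psi)\le-c_1$.

The upper derivative of $\varrho$ is thus at most $-\Lambda c_1+c_2$, with $c_2$ independent of $\Lambda$. For large $\Lambda$, this is at most $-k\epsilon$. The derivative of $(\varrho/\epsilon)^{1/k}$ is then at most $-1$, which completes the induction. ∎
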